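# Entmax-1.5 K-Means Quantizes in Four Extra Dimensions: A Zador Formula and the Asymptotic Optimality of Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number $k$ of centroids, the Entmax relaxation of K-Means becomes K-Means as the temperature $2\sigma^2$ is lowered. We ask what it becomes when $k$ grows. For data with a density $f$ on $\mathbb R^d$ and any temperature with $k^{-2/d}\ll\sigma^2\ll k^{\alpha-1}$, the Entmax-$\alpha$ relaxation obeys Zador's quantization formula with $d$ replaced by $D=d+2/(\alpha-1)$. Its optimal value is of order $k^{-2/D}$ up to an additive constant, with an explicit coefficient in every dimension, and its centroids have limiting density proportional to $f^{D/(D+2)}$. For Entmax-1.5 the effective dimension is $d+4$, at every fixed temperature. Our main result is that the same asymptotics hold at every local minimum without dead centroids, when $\alpha\le2$ and $f$ is positive and Lipschitz on a convex body. The proof rests on a monotonicity formula for configurations in which each centroid is the mean of its cluster. For $\alpha<2$ and polynomially many samples, it follows that gradient descent converges to an asymptotically optimal codebook from almost every initialization.

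## 1 Introduction

Felix Arredondo, Ucan Puc and Astengo Nouguez (2026) relax the assignments of K-Means with the Tsallis entropy of order $\alpha$. They show that the resulting Entmax-$\alpha$ responsibilities reproduce the hard assignments and Lloyd's update below a threshold set by the margin. Their theory keeps the number of centroids fixed. Their vector-quantization experiment, however, trains hundreds of codes at a positive temperature, and there Entmax uses the codes more evenly than K-Means does.

This suggests taking the other limit. If the temperature is held and the codebook grows, where does Entmax put the centroids, and how much is each one used? Does the answer depend on which local minimum is found?

For optimal K-Means codebooks the classical answer is Zador's theorem: the distortion is of order $k^{-2/d}$ and the centroids have density proportional to $f^{d/(d+2)}$. We show that a positive temperature changes the dimension in this law and makes it valid at every local minimum. Table 1 lists the regimes.

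**Main contributions.**

1. *Objective.* We prove a Zador formula in dimension $D=d+2/(\alpha-1)$, with its constant, its centroid density and the mass of a typical code. It holds for all $\alpha>1$ and all densities with a moment of order greater than two (Theorem 2).
2. *Local minima.* We prove that a configuration is asymptotically optimal as soon as each centroid separately satisfies the first- and second-order conditions for a minimum. This holds on the whole temperature window, with no logarithmic loss, and however many modes $f$ has (Theorem 4).
3. *Finite data.* We transfer the result to samples of polynomial size and to gradient descent (Corollary 10).

| Temperature | Behavior | Limiting centroid density |
|---|---|---|
| $\sigma^2\ll k^{-2/d}$ | Zador's formula in dimension $d$, for global minima | $\propto f^{d/(d+2)}$ |
| $k^{-2/d}\ll\sigma^2\ll k^{\alpha-1}$ | Zador's formula in dimension $D$, for global and local minima | $\propto f^{D/(D+2)}$ |
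| $\sigma^2>k^{\alpha-1}\lambda_{\max}$ | Collapse to the mean is a strict local minimum | A point mass at that minimum |

*Table 1. The regimes of Theorems 2 and 4 and Proposition 3. Here $\lambda_{\max}$ is the largest eigenvalue of the data covariance.*

**Organization of the Paper.** Section 2 discusses earlier work and Section 3 defines the objects. Sections 4 and 5 treat global and local minima. Section 6 covers finite data and the limits of the results, and Section 7 concludes. The proofs are in Appendix A.

## 2 Related Work

**High-resolution quantization.** The K-Means asymptotics are due to Zador (1982), Bucklew and Wise (1982) and Graf and Luschgy (2000). Boutoille and Pagès (2026) extend them to Bregman divergences. The closest result to Theorem 2 is that of Kreitmeier and Linder (2011, 2012), on hard *scalar* quantizers with a constraint on the Rényi entropy of the output. At Rényi order $1/\alpha$ their exponent is $(\alpha+1)/(3\alpha-1)$, which is our $D/(D+2)$ for $d=1$. Their objective is different, and they treat asymptotically optimal quantizers rather than local minima.

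**Regularized assignments.** Entmax comes from Peters et al. (2019) and Blondel et al. (2020). For the Shannon entropy, Rose et al. (1990) derived the temperature at which coincident centroids split, and Lakshmanan and Pichler (2023) studied soft quantization. Related power-law rates and compactly supported profiles occur in regularized optimal transport, where both marginals are prescribed (Eckstein and Nutz, 2024; Garriz-Molina et al., 2024).

**Local minima.** K-Means and Gaussian mixture likelihoods have bad local optima even for well-separated clusters (Jin et al., 2016; Qian et al., 2020; Chen et al., 2020). Overparameterization is known to help for well-separated Gaussian mixtures (Zhou et al., 2025) and for univariate ones (arXiv:2612.34252). Both results learn the mixture weights and assume that the data come from a finite mixture. The Entmax objective has no weights to learn, so centroids can be redistributed only by moving them.

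**Positioning.** Theorem 2 uses the classical methods of random coding and duality. The proof of Theorem 4 borrows Serre's (2018) use of Brenier maps to gain integrability, and the stopping-time argument of John and Nirenberg (1961). To our knowledge, the two theorems and the monotonicity formula of Lemma 6 are new.

## 3 Setting: The Entmax Objective with Many Centroids

Let $f$ be a probability density on $\mathbb R^d$, let $\alpha>1$, and let $\mu=(\mu_1,\dots,\mu_k)$. Write $v_j=x-\mu_j$ and set
$$p=\frac1{\alpha-1},\qquad \theta=2p\sigma^2 .$$
The Tsallis entropy is $H_\alpha(r)=(1-\sum_jr_j^\alpha)/(\alpha(\alpha-1))$. The population form of the reduced objective of Felix Arredondo et al. is
$$F^{(\alpha)}_\sigma(\mu)=\int f\,\min_{r\in\Delta^{k-1}}\Big\{\sum_jr_j|v_j|^2-2\sigma^2H_\alpha(r)\Big\}\,dx=V(\mu)-\frac\theta\alpha ,$$
where
$$V(\mu)=\int fU,\qquad U(x)=\min_{r\in\Delta^{k-1}}\sum_j\Big(r_j|v_j|^2+\frac\theta\alpha r_j^\alpha\Big).$$
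We work with $V$. The K-Means distortion $J(\mu)=\int f\min_j|v_j|^2$ satisfies $J\le V\le J+\theta/\alpha$.

Let $h(a)=(a_+/\theta)^p$, and let $\Phi(a)=a\,h(a)/(p+1)$ be its primitive. Define the *threshold* $\lambda(x)>0$ by
$$\sum_jh(a_j)=1,\qquad a_j=\lambda(x)-|v_j|^2 .$$
Put $R=\sqrt\lambda$. Centroid $j$ is *active* at $x$ if $a_j>0$, that is, if $|v_j|<R(x)$.

**Lemma 1 (Threshold form).** *The optimal responsibilities are $r_j=h(a_j)$, and*
$$U=\lambda-\sum_j\Phi(a_j)=\max_{t\ge0}\Big\{t-\sum_j\Phi(t-|v_j|^2)\Big\}=\int_0^\infty\Big(1-\sum_jh(t-|v_j|^2)\Big)_+dt. \tag{1}$$
*In particular $\frac p{p+1}\lambda\le U\le\lambda$.*

*Suppose also that $\alpha\le2$. Let $s_j=h'(a_j)$ for active $j$, let $s_j=0$ otherwise, and let $S=\sum_js_j$. Then $\lambda-|x|^2$ and every $a_j$ are concave, $R$ is $1$-Lipschitz, and almost everywhere*
$$\nabla U=2\sum_jr_jv_j,\qquad \nabla\lambda=\frac2S\sum_js_jv_j,\qquad \sum_js_ja_j=p,\qquad s_j\le\frac p\theta . \tag{2}$$
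*If $f$ has bounded support then, with the masses $m_j=\int fr_j$,*
$$\nabla_{\mu_j}V=-2\int fr_jv_j,\qquad \Delta_{\mu_j}V=2d\,m_j-4\int fs_j\Big(1-\frac{s_j}S\Big)|v_j|^2 . \tag{3}$$

## 4 The Objective: Zador's Formula in Dimension $D$

### 4.1 Value, Density and Code Usage

Define
$$D=d+2p,\qquad\gamma=\frac D{D+2},\qquad \varepsilon=\Big(\frac{\theta^p}k\Big)^{1/D},\qquad b=\int_{\mathbb R^d}(1-|v|^2)_+^p\,dv=\frac{\pi^{d/2}\,\Gamma(p+1)}{\Gamma(D/2+1)} .$$
We let $k\to\infty$ with $\sigma=\sigma_k$ in the window
$$k\sigma^d\to\infty,\qquad \sigma^2/k^{\alpha-1}\to0. \tag{W}$$
Every constant $\sigma>0$ qualifies. The first condition is equivalent to $\varepsilon^2/\theta\to0$, and also to $k\varepsilon^d\to\infty$. The second is equivalent to $\varepsilon\to0$. A sequence of configurations is *asymptotically optimal* if $V(\mu)/\inf V\to1$.

**Theorem 2 (Zador formula for Entmax).** *Let $\alpha>1$, assume (W), and assume $\int|x|^{2+\delta}f<\infty$ for some $\delta>0$. Put $\|f\|_\gamma=(\int f^\gamma)^{1/\gamma}$ and $\rho=f^\gamma/\int f^\gamma$.*

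*(a) The optimal value satisfies*
$$\inf_\mu V(\mu)\sim\frac D{D+2}\,\|f\|_{D/(D+2)}\Big(\frac{\theta^p}{b\,k}\Big)^{2/D}.$$

*(b) For every asymptotically optimal sequence, $\frac1k\sum_j\delta_{\mu_j}\to\rho$ weakly.*

*(c) For such a sequence, draw $X\sim f$ and then an index $I$ with probabilities $r_j(X)$. Then $k\,m_I\,\rho(X)/f(X)\to1$ in probability.*

Thus a code near $x$ is used with a frequency proportional to $f(x)^{2/(D+2)}$. For Entmax-1.5 the theorem reads
$$\inf F_\sigma^{(3/2)}+\frac83\sigma^2\sim\frac{d+4}{d+6}\,\|f\|_{\frac{d+4}{d+6}}\Big(\frac{16\sigma^4}{bk}\Big)^{\frac2{d+4}},\qquad \rho\propto f^{\frac{d+4}{d+6}} .$$

The extra dimensions are literal when $2p$ is an integer. Replace each centroid by the flat $\{\mu_j\}\times\mathbb R^{2p}\subset\mathbb R^D$, with Lebesgue measure normalized so that a ball of radius $\sqrt\theta$ has mass one. The ball about $(x,0)$ that captures total mass one has radius $R(x)$. The $j$-th flat contributes the share $r_j(x)$, and $U(x)$ is the mean squared distance to the captured mass. So $U$ is a squared distance to a measure in the sense of Chazal et al. (2011).

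### 4.2 The Two Ends of the Window

**Proposition 3 (Outside the window).** *Let $f$ have bounded support.*

*(a) If $k\sigma^d\to0$, the centroids of every asymptotically optimal sequence have limiting density proportional to $f^{d/(d+2)}$.*

*(b) For $k\ge2$, the configuration with all centroids at the mean is a strict local minimizer if $\sigma^2>k^{\alpha-1}\lambda_{\max}$. It is not a local minimizer if $\sigma^2<k^{\alpha-1}\lambda_{\max}$.*

Hence neither exponent in (W) can be improved. Part (b) is the Entmax form of the critical temperature of Rose et al. It also explains why Felix Arredondo et al. observed no collapse of Entmax-1.5 at $\sigma^2=1.2\,\lambda_{\max}$: the critical value is $\sqrt k\,\lambda_{\max}$.

## 5 Local Minima

### 5.1 Every Stable Codebook Is Asymptotically Optimal

From now on $1<\alpha\le2$. The density $f$ is positive and Lipschitz on a compact convex set $K$ with nonempty interior, and vanishes outside $K$. Let $\kappa=k^{-d-6}$. Call $\mu\in K^k$ *stable* if
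$$|\nabla_{\mu_j}V(\mu)|\le\kappa\quad\text{and}\quad\Delta_{\mu_j}V(\mu)\ge-\kappa\qquad\text{for every }j .$$
The tolerance $\kappa$ is needed only for finite data.

Every local minimizer of $V$ whose masses are all positive is stable, because by (3) its centroids are weighted means of points of $K$. Dead centroids must be excluded, since $V$ is locally constant in a centroid that lies far outside $K$.

**Theorem 4 (Asymptotic optimality of local minima).** *Under (W), every sequence of stable configurations is asymptotically optimal. Its value, centroid density and code usage are therefore those of Theorem 2.*

The second-order condition cannot be dropped, since the collapsed configuration is stationary. The temperature cannot be dropped either. For K-Means and the uniform density on the unit square, the square grid has $\nabla J=0$ and $\Delta_{\mu_j}J\ge4/(3k)$. Its distortion is $1/(6k)$, against the smaller hexagonal value $5/(18\sqrt3\,k)$.

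### 5.2 The Structure of Stable Codebooks

Summing the second-order conditions over the centroids shows that $R$ is nearly flat on its own scale. The first-order conditions then determine its large-scale profile. The difficulty is that Entmax has no fixed bandwidth: $R$ could shrink toward a small set that holds almost all the centroids. The following lemmas rule this out.

Throughout, $\mu$ is stable, (W) holds and $k$ is large. Constants $c,C$ depend only on $d,\alpha,K,f$. For $y\in K$, let $K(y,\ell)=K\cap\bar B(y,\ell)$, and let $\Lambda(y,\ell)$ be the mean of $\lambda$ over this set. Radii larger than $\operatorname{diam}K$ are read as $\operatorname{diam}K$. The *cell* $\mathcal C_j=\{x\in K:a_j>0\}$ is convex and contains $\mu_j$.

Where $\lambda\ll\theta$, each point is shared among many centroids, and the cells are small.

**Lemma 5 (Crowded cells).** *There is $c_0>0$ with the following properties.*

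*(a) If $\lambda(\mu_j)\le4c_0\theta$, then $\mathcal C_j\subset B(\mu_j,CR(\mu_j))$ and $\int fr_j|v_j|^2\le C\int fr_ja_j$.*

*(b) $|\nabla R|\le1-c$ almost everywhere on $\{x\in K:\lambda\le c_0\theta\}$.*

Place the origin at any $y\in K$. For $t>0$ define
$$g_t(x)=\sum_j\int_0^{(a_j)_+}\big(t-|x|^2+|v_j|^2+u\big)_+\,dh(u)-(t-|x|^2)_+,\qquad \mathcal E(t)=\int fg_t .$$
In the picture of Section 4.1, $u$ is the squared length of the extra coordinates.

**Lemma 6 (Monotonicity formula).** *We have $0\le g_t\le U$, with $g_t=U$ where $|x|^2\le t$, and $g_t=0$ on $K$ outside the convex set $W_t=\{x\in K:|x|^2-\lambda<t\}$. For almost every $t$ such that $W_t\subset\bar B(0,A\sqrt t)$,*
$$2t\,\mathcal E'(t)\le\big(d+2+CA\sqrt t\big)\,\mathcal E(t).$$
*If moreover $\lambda\le c_0\theta$ on $K(y,\sqrt t)$, then $d+2$ can be replaced by $d+2-c$.*

**Lemma 7 (Growth of the threshold).**

*(a) There is $c_1>0$ such that $\Lambda(y,\ell)\le c_1\ell^2$ implies $\Lambda(y,\ell')\le C(\ell'/\ell)^2\Lambda(y,\ell)$ for all $\ell'\ge\ell$.*

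*(b) For each $A\ge1$ there is $c_A\in(0,1)$ such that the following holds. If $t\le c_A\theta$ and $x,y\in K$ satisfy $|x-y|\le A\sqrt t$ and $\lambda(x)\ge t$, then $\lambda(y)\ge c_At$.*

Let $q=2d/(2d-1)$, the exponent conjugate to $2d$. In the next lemma, means $\langle\cdot\rangle$ and norms refer to normalized Lebesgue measure on $\Omega$.

**Lemma 8 (Flatness and force balance).** *Let $\Omega=K(y,\ell)$ and $\Lambda=\Lambda(y,\ell)$, where $y$ and $\ell$ may depend on $k$. Suppose that $\Lambda/\ell^2\to0$ and $\Lambda/\theta\to0$. Then $\max_\Omega R=o(\ell)$, and:*

*(a) $\|\lambda\|_{q_1}\le C\Lambda$ for some $q_1=q_1(d)>q$;*

*(b) $\langle|\nabla R|^2\rangle\to0$;*

*(c) uniformly over smooth vector fields $\xi$ with compact support in the interior of $\Omega$,*
$$\langle\lambda\operatorname{div}\xi\rangle=\langle(\lambda-U)\,\xi\cdot\nabla\log f\rangle+o(\Lambda)\,\|\nabla\xi\|_{2d}.$$

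**Lemma 9 (No concentration).** *With $\Lambda_K$ the mean of $\lambda$ over $K$,*
$$\int_K\lambda^{-D}\le C\min\{\theta,\Lambda_K\}^{-D}.$$

## 6 Extensions and Discussion

### 6.1 Finite Data and Gradient Descent

Let $P_n$ be the empirical measure of $n$ points of $K$, and let $V_n=\int U\,dP_n$. Up to normalization, this is the objective of Felix Arredondo et al. We write $\mathsf W_1$ for the Wasserstein distance.

**Corollary 10.** *Let $1<\alpha<2$, assume (W), and suppose that $\mathsf W_1(P_n,f)^{\min\{1,p-1\}}\le k^{-d-12}$. For an i.i.d. sample this holds with probability tending to one when $n\ge k^{B}$, for some $B=B(d,\alpha)$.*

*(a) Every sequence in $K^k$ with $\nabla V_n=0$ and $\nabla^2V_n\succeq0$ is asymptotically optimal, both for $V$ and for $V_n$.*

*(b) Run gradient descent on $V_n$ with a constant step $\eta\le1/2$ such that $\eta\max_{K^k}\|\nabla^2V_n\|<1$. From Lebesgue-almost every initialization in $K^k$, it converges to a configuration as in (a).*

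### 6.2 Scope

The results are asymptotic in fixed dimension. They give neither a rate nor an iteration count, and they do not quantitatively describe a few hundred codes in high dimension. Theorem 4 does not cover $\alpha>2$, where the proof of convexity of the cells fails, or unbounded supports. We report no experiments.

## 7 Conclusions

When $k\sigma^d\to0$, optimal Entmax codebooks behave like optimal K-Means codebooks. When $k\sigma^d\to\infty$ and the temperature stays well below collapse, they follow Zador's law in dimension $d+2/(\alpha-1)$. For $\alpha\le2$ and a positive Lipschitz density on a convex body, so do all local minima without dead centroids.

Two questions are left open. One is the crossover regime, where $k\sigma^d$ tends to a positive constant. The other is the exact order of the hard distortion of an Entmax codebook, which our results place between $k^{-2/d}$ and $\varepsilon^2$.

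## Appendix A. Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 1.** The Karush–Kuhn–Tucker conditions are $|v_j|^2+\theta r_j^{1/p}=\lambda$ when $r_j>0$, and $|v_j|^2\ge\lambda$ otherwise. Hence $r_j=h(a_j)$ and $U=\lambda-\frac1{p+1}\sum_jr_ja_j$. The function maximized in (1) vanishes at $0$ and has derivative $1-\sum_jh(t-|v_j|^2)$, which changes sign at $\lambda$. This proves (1).

For $p\ge1$ the function $h$ is convex. So the hypograph of $\lambda-|x|^2$, namely
$$\Big\{(x,t):\sum_jh(t+2x\cdot\mu_j-|\mu_j|^2)\le1\Big\},$$
is convex. Each $a_j$ differs from $\lambda-|x|^2$ by an affine function, so it is concave too.

Implicit differentiation gives $\partial\lambda/\partial|v_j|^2=s_j/S$ and $\partial U/\partial|v_j|^2=r_j$. For active $j$ we have $s_j=pr_j/a_j=(p/\theta)r_j^{1-1/p}$. These identities give (2) and (3). They also give $|\nabla\lambda|\le2R$, because active centroids satisfy $|v_j|<R$.

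When $p=1$, the differentiation is valid outside $\bigcup_j\{a_j=0\}$. This set is null, because $a_j$ is concave and $a_j(\mu_j)>0$. The responsibilities are locally Lipschitz in $(x,\mu)$, so (3) follows by dominated convergence. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 2.** The moment assumption and Hölder's inequality give $\int f^\gamma<\infty$. On $\{f>0\}$ put $w=(b\rho)^{-2/D}$, and let $L=b^{-2/D}\|f\|_\gamma$. Then $fw=L\rho$ and $bfw^{D/2+1}=L$, and (a) asserts that $\inf V\sim\gamma L\varepsilon^2$. By scaling,
$$k\int h(\varepsilon^2t-|v|^2)\,dv=b\,t^{D/2},\qquad k\int\Phi(\varepsilon^2t-|v|^2)\,dv=(1-\gamma)\,b\,\varepsilon^2t^{D/2+1}. \tag{4}$$

*Upper bound.* Fix $\eta\in(0,1)$ and draw $\lfloor(1-\eta)k\rfloor$ centroids independently from $\rho$. Let $x$ be a Lebesgue point of $\rho$ with $\rho(x)>0$. By (4), the mean of $\sum_jh(\varepsilon^2t-|v_j|^2)$ tends to $(1-\eta)(t/w(x))^{D/2}$. Each term is at most $(t\varepsilon^2/\theta)^p\to0$, so the variance tends to zero. By (1), $U(x)/\varepsilon^2\to\gamma(1-\eta)^{-2/D}w(x)$ in probability.

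By (1) again, adding centroids can only lower $U$. We use the remaining ones to obtain domination. Take the origin and, for each $i\ge0$ with $\varepsilon2^{i\delta/2}\le1$, a net of $B(0,2^i)$ of mesh $\varepsilon2^{i(1+\delta/2)}$. This gives at most $C\varepsilon^{-d}$ points, and every $x$ lies within $C\varepsilon(1+|x|)^{1+\delta/2}$ of one of them.

Since $k\varepsilon^d\to\infty$, each of these points can be repeated $N\ge c\eta k\varepsilon^d$ times. Sharing $x$ equally among the copies of its nearest point gives
$$U(x)\le C\varepsilon^2(1+|x|)^{2+\delta}+\theta N^{-1/p}\le C_\eta\,\varepsilon^2(1+|x|)^{2+\delta}.$$
Dominated convergence yields $\limsup\mathbb EV/\varepsilon^2\le\gamma(1-\eta)^{-2/D}L$. Now let $\eta\to0$.

*Lower bound and (b).* By Lusin's theorem, choose a compact set $E$ on which $f$ is continuous and positive, and which has probability at least $1-\eta$ under both $f$ and $\rho$. Let $\phi$ be Lipschitz with $|\phi|\le1$, and let $|\tau|\le1/2$.

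For $x\in E$, insert $t=\varepsilon^2w(x)(1+\tau\phi(x))$ in the maximum in (1). The $j$-th term is supported in $E\cap B(\mu_j,C_E\varepsilon)$. On that set $f$, $w$ and $1+\tau\phi$ are constant up to factors $1+o(1)$, uniformly in $\mu_j$. So (4) gives, for every configuration,
$$\frac1{L\varepsilon^2}\int_Ef\Big(t-\sum_j\Phi(t-|v_j|^2)\Big)\ge\int_E\rho\,(1+\tau\phi)-\frac{1-\gamma}k\sum_j\big(1+\tau\phi(\mu_j)\big)^{\frac1{1-\gamma}}-o(1). \tag{5}$$
The left side is at most $V/(L\varepsilon^2)$. The right side is at least
$$\gamma-2\eta+\tau\Big(\int\phi\rho-\frac1k\sum_j\phi(\mu_j)\Big)-C\tau^2-o(1).$$
Taking $\tau=0$ proves (a). For an asymptotically optimal sequence, let $k\to\infty$, then $\eta\to0$, then $\tau\to0$ from both sides. This proves (b).

*Part (c).* The function $t^{-p}\sum_jh(t-|v_j|^2)$ is nondecreasing and equals $\lambda^{-p}$ at $t=\lambda$. Hence
$$U-\Big(t-\sum_j\Phi(t-|v_j|^2)\Big)\ge\int_\lambda^t\big((t'/\lambda)^p-1\big)\,dt'=t\,\psi(\lambda/t),\qquad\psi(z)=\frac{z^{-p}+pz}{p+1}-1 .$$
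The function $\psi$ is convex and nonnegative, and vanishes only at $1$. By (5) with $\tau=0$, we have $\int_E\rho\,\psi(\lambda/(\varepsilon^2w))\le2\eta+o(1)$. Since $\eta$ is arbitrary, $\lambda/(\varepsilon^2w)\to1$ in probability under $\rho$, and so also under $f$.

Let $E_k=\{x\in E:\lambda\le(1+\eta)\varepsilon^2w\}$, and put $n_j=k\int_{E_k}\rho r_j$ and $m_j'=\int_{E_k}fr_j$. For large $k$, using (4) for the first inequality,
$$n_j\le1+C\eta,\qquad\frac1k\sum_jn_j\ge1-2\eta,\qquad\sum_j(m_j-m_j')\le2\eta .$$
By the third inequality, $\{m'_I<(1-\sqrt\eta)m_I\}$ has probability at most $2\sqrt\eta$. By the first two, $\{X\in E_k,\ n_I<1-\sqrt\eta\}$ has probability at most $C\sqrt\eta$ when $X\sim\rho$. Since $f/\rho$ is a fixed $\rho$-integrable function, the probability of this event when $X\sim f$ also tends to zero with $\eta$, uniformly in large $k$.

If $X\in E_k$ and neither event occurs, then
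$$km_I=(1+O(\sqrt\eta))\,km_I'=(1+O(\sqrt\eta)+o(1))\,f(X)/\rho(X).\qquad∎$$

**Proof of Proposition 3.** (a) Here $0\le V-J\le\theta/\alpha=o(k^{-2/d})$. So the sequence is asymptotically optimal for $J$, and Theorems 6.2 and 7.5 of Graf and Luschgy (2000) apply.

(b) The collapsed configuration is stationary, with $r_j=1/k$ and $s_j=k^{\alpha-2}/(2\sigma^2)$. The objective is smooth near it. Differentiating as in Lemma 1, with $\bar\xi=\frac1k\sum_j\xi_j$,
$$\nabla^2V[\xi,\xi]=\frac2k\sum_j|\xi_j|^2-\frac{2k^{\alpha-2}}{\sigma^2}\sum_j(\xi_j-\bar\xi)^\top\operatorname{Cov}(f)\,(\xi_j-\bar\xi).$$
This form is positive definite if $\sigma^2>k^{\alpha-1}\lambda_{\max}$, and has a negative direction if $\sigma^2<k^{\alpha-1}\lambda_{\max}$. ∎

### A.3 Proofs for Section 5

We use Morrey's inequality, the Hardy–Littlewood maximal theorem, and two further published results.

- **(B)** (Brenier, 1991; McCann, 1997.) Let $E\subset\mathbb R^d$ be bounded and of positive measure. There is a convex function $\varphi$ on $\mathbb R^d$ with $|\nabla\varphi|\le1$ whose Alexandrov Hessian has determinant $|B(0,1)|/|E|$ almost everywhere on $E$. By the arithmetic–geometric mean inequality, $\Delta\varphi\ge c|E|^{-1/d}\mathbf 1_E$ as distributions.
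- **(N)** (Nečas's inequality, the dual form of Galdi, 2011, Lemma III.3.1.) On a convex body $\Omega$, with normalized norms, $\|g-\langle g\rangle\|_q\le C\sup\langle g\operatorname{div}\xi\rangle$. The supremum is over smooth $\xi$ compactly supported in the interior with $\|\nabla\xi\|_{2d}\le1$. The constant depends only on $d$ and the ratio of the diameter of $\Omega$ to its inradius.

By (3), stability implies
$$\Big|\int fr_jv_j\Big|\le\kappa, \tag{S1}$$
$$2\int fs_j|v_j|^2\le d\,m_j+2e_j+\kappa,\qquad e_j:=\int f\,\frac{s_j^2}S|v_j|^2. \tag{S2}$$

We record four elementary facts.

*The tolerance is negligible.* Since $kh(\lambda)\ge1$, we have $\lambda\ge\omega^2:=\theta k^{-1/p}$. By (W), $k^{-1-2/d}\le\omega^2\le\varepsilon^2$. On $K(\mu_j,\omega/2)$ we have $a_j\ge3\omega^2/4$ and $r_j\ge c/k$. Hence, uniformly in $j$,
$$k\kappa=o(\omega^{d+2}),\qquad\kappa=o(\omega^2m_j),\qquad\kappa=o\Big(\int fr_ja_j\Big). \tag{6}$$

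*The threshold is bounded.* Some $K(x,\varepsilon)$ contains at least $ck\varepsilon^d$ centroids. At that point $\lambda(x)\le C\varepsilon^2$, so $R\le C$ on $K$.

*Means control maxima.* Each $K(y,\ell)$ is convex and contains a ball of radius $c\ell$. Since $R$ is $1$-Lipschitz,
$$\min\{R(x),\ell\}^{d+2}\le C\ell^d\Lambda(y,\ell)\qquad\text{for }x\in K(y,\ell). \tag{7}$$

*Cells are local.* If $R\le\beta$ on $K(\mu_j,\beta)$, then $\mathcal C_j\subset B(\mu_j,\beta)$. Otherwise the convex set $\mathcal C_j$ would contain a point with $|v_j|=\beta$, and there $R>\beta$.

**Proof of Lemma 5.** (a) On the closure of $\mathcal C_j$, let $a_j$ attain its maximum $M$ at $z$, and let $|v_j|$ attain its maximum $\delta$ at $z'$. The set $\frac18z+\frac34z'+\frac18\mathcal C_j$ has volume $8^{-d}|\mathcal C_j|$. On it, $a_j\ge M/8$ by concavity, and $|v_j|\ge\delta/2$. It therefore has probability at least $c$ under the law $fr_j/m_j$. Writing $\mathbb E_j$ for expectation under this law,
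$$\mathbb E_ja_j\ge cM,\qquad\mathbb E_j|v_j|^2\ge c\delta^2. \tag{8}$$
By (S1) and (6), the mean $\bar x$ of this law is within $\omega\le R(\mu_j)$ of $\mu_j$. Jensen's inequality gives
$$cM\le a_j(\bar x)\le\lambda(\bar x)\le4\lambda(\mu_j).$$
For $c_0$ small it follows that $r_j\le1/2$ on $K$. By subadditivity of $t\mapsto t^{1-1/p}$,
$$\sum_{l\ne j}s_l\ge\frac p\theta(1-r_j)^{1-1/p}\ge s_j .$$
Thus $s_j\le S/2$, and (S2) gives $\int fs_j|v_j|^2\le(d+1)m_j$. Since $s_j\ge pr_j/M$, we obtain $\mathbb E_j|v_j|^2\le CM$. Together with (8) and $M\le C\lambda(\mu_j)$, this proves both claims.

(b) Let $\lambda(x)\le c_0\theta$. Every centroid active at $x$ has $R(\mu_j)\le2R(x)$, so (a) applies to it. Therefore $R(x)\le R(\mu_j)+|v_j|\le CR(\mu_j)$.

The ball $B(\mu_j,R(\mu_j)/2)$ contains at most $1/h(\frac34\lambda(\mu_j))\le C/h(\lambda(x))$ centroids. These balls have radius at least $cR(x)$, so boundedly many of them cover the active centroids. Hence $S\le Ch'(\lambda)/h(\lambda)=Cp/\lambda$ at $x$. By (2) and Jensen's inequality,
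$$|\nabla R|^2\le\frac{\sum_js_j|v_j|^2}{S\lambda}=1-\frac p{S\lambda}\le1-c.\qquad∎$$

**Proof of Lemma 6.** For fixed $x$, the measures $dh$ on the intervals $(0,(a_j)_+)$ have total mass one. Under them, $|v_j|^2+u$ lies in $[0,\lambda]$ and has mean $\sum_jr_j(|v_j|^2+\frac p{p+1}a_j)=U$. This gives the statements about $g_t$.

Let $z_j=|x|^2-|v_j|^2=2x\cdot\mu_j-|\mu_j|^2$. Let $\pi_j$ be the measure $f(x)\,dx\,dh(u)$ on $\{0<u<a_j(x)\}$. Then $\mathcal E=\sum_j\mathcal E_j$, where
$$0\le\mathcal E_j:=\int\big[(t-z_j+u)_+-(t-|x|^2)_+\big]\,d\pi_j\le\int fr_j(|v_j|^2+a_j).$$

Apply the operator $\mathcal L=2-2t\partial_t-x\cdot\nabla$ to the Lipschitz function $g_t$. It annihilates $(t-|x|^2)_+$. Differentiating the upper limits of integration contributes a multiple of $(t-|x|^2+\lambda)_+\sum_j\nabla r_j$, which is zero. Since $2x\cdot\mu_j=z_j+|\mu_j|^2$, we find
$$\int f\,\mathcal Lg_t=\sum_j\Gamma_j,\qquad\Gamma_j:=\int_{\{z_j-u<t\}}\big(|\mu_j|^2-z_j+2u\big)\,d\pi_j .$$
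The outer normal $\nu$ of $K$ satisfies $x\cdot\nu\ge0$, because $K$ is convex and contains the origin. Integration by parts therefore gives
$$(d+2)\mathcal E-2t\mathcal E'\ge\sum_j\Gamma_j-\int_Kg_t\,x\cdot\nabla f\ge\sum_j\Gamma_j-CA\sqrt t\,\mathcal E. \tag{9}$$

If $|\mu_j|^2\ge t$, then $\Gamma_j\ge\int(t-z_j+u)_+\,d\pi_j\ge\mathcal E_j$.

If $|\mu_j|^2<t$, we use the centroid condition. Since $|\mu_j|^2-z_j=-2\mu_j\cdot v_j$, its integral against $\pi_j$ is $O(\kappa)$ by (S1). Subtracting this integral,
$$\Gamma_j\ge\int_{\{z_j-u\ge t\}}(z_j-|\mu_j|^2)\,d\pi_j+\int_{\{z_j-u<t\}}2u\,d\pi_j-C\kappa\ge\int u\,d\pi_j-C\kappa .$$
Now $\int u\,d\pi_j=\frac p{p+1}\int fr_ja_j$, so (6) gives $\Gamma_j\ge\frac14\int fr_ja_j\ge0$. If $\lambda(\mu_j)\le c_0\theta$, Lemma 5(a) turns this into $\Gamma_j\ge c\,\mathcal E_j$. Both claims now follow from (9). ∎

**Proof of Lemma 7.** Place the origin at $y$. Then $0\in W_t$, and $\mathcal E(t)\ge ct^{d/2}\Lambda(y,\sqrt t)$ for $\sqrt t\le\operatorname{diam}K$.

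(a) For $c_1$ small, (7) gives $R\le\ell/2$ on $K(y,\ell)$. With $t_0=\ell^2/2$, the convex set $W_{t_0}$ misses the sphere $|x|=\ell$. Hence $\mathcal E(t_0)\le C\ell^d\Lambda(y,\ell)$.

Suppose that $W_t\not\subset\bar B(0,\sqrt{2t})$. Then $W_t$ contains a point $x$ with $|x|^2=2t$, and $R(x)>\sqrt t$. It follows that $R(x/\sqrt2)\ge\sqrt t/2$, and (7) gives $\mathcal E(t)\ge c_2t^{d/2+1}$ for a constant $c_2>0$.

So as long as $Y(t)=\mathcal E(t)/t^{d/2+1}$ is below $c_2$, Lemma 6 applies with $A=\sqrt2$ and gives $Y'\le Ct^{-1/2}Y$. For $c_1$ small, Gronwall's inequality and continuity yield $Y(t)\le CY(t_0)<c_2$ for all $t_0\le t\le(\operatorname{diam}K)^2$. This proves (a).

(b) We may assume $\ell:=R(y)\le\sqrt t/2$. Then $\ell':=|x-y|$ lies in $[\sqrt t/2,A\sqrt t]$. Let $A'=2/c$, with $c$ from Lemma 5(b).

For $c_A$ small, the Lipschitz bound gives $\lambda\le c_0\theta$ on $K(y,A'\ell')$. By Lemma 5(b), $R(x')\le\ell+(1-c)|x'|$ on that set. For $\ell^2\le t'\le\ell'^2$, the set $W_{t'}$ therefore misses the sphere $|x'|=A'\sqrt{t'}$, and so lies inside it. In particular $\mathcal E(\ell^2)\le C\ell^{d+2}$. Now (7) and the second form of Lemma 6 give
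$$c\,t^{d/2+1}\le\mathcal E(\ell'^2)\le C\ell^{\,c}\,\ell'^{\,d+2-c}\le C\ell^{\,c}(A\sqrt t)^{d+2-c}.$$
Hence $\ell^2\ge c_At$, after decreasing $c_A$. ∎

**Proof of Lemma 8.** By Lemma 7(a), $\Lambda(y,3\ell)\le C\Lambda$. By (7), $\beta:=\max_{K(y,3\ell)}R=o(\ell)$. So $\mathcal C_j\subset B(\mu_j,\beta)$ whenever $\mu_j\in K(y,2\ell)$. Since $\omega\le\beta$ and $\omega^2\le\Lambda$, (6) gives $k\kappa=o(\ell^d\Lambda)$.

(a) Let $E\subset\Omega$ have positive measure, and let $\xi_0$ be a mollification of the field $\nabla\varphi$ from (B). It is smooth and monotone, with $|\xi_0|\le1$. Choose a ball $B(z,c\ell)\subset\Omega$. Choose a cutoff $0\le\zeta\le1$ equal to $1$ on $\Omega$ and supported in $B(y,2\ell)$, with $|\nabla\zeta|\le C/\ell$. Put
$$\xi=\zeta\,\Big(\xi_0-\frac{x-z}{c\ell}\Big).$$
On $\partial K$ we have $(x-z)\cdot\nu\ge c\ell$, so $\xi\cdot\nu\le0$. Monotonicity of $\xi_0$ gives $v_j\cdot(\xi(x)-\xi(\mu_j))\ge-C|v_j|^2/\ell$. Integrating by parts and using (2) and (S1),
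$$\int_KU\operatorname{div}(f\xi)\le-2\sum_j\int fr_j\,v_j\cdot\big(\xi(x)-\xi(\mu_j)\big)+Ck\kappa\le C\ell^{d-1}\Lambda .$$
On the support of $\zeta$ we have $\operatorname{div}(f\xi)\ge f\zeta\operatorname{div}\xi_0-C/\ell$. Removing the mollification, we obtain
$$\int_E\lambda\le C|E|^{1/d}\ell^{d-1}\Lambda .$$
Take $E=\{x\in\Omega:\lambda>t\Lambda\}$. This shows that $\lambda/\Lambda$ is bounded in weak $L^{d/(d-1)}$, or in $L^\infty$ if $d=1$. Since $q<d/(d-1)$, (a) follows.

(b) In this step, sums run over the centroids in $K(y,2\ell)$, which include all those active on $\Omega$. From $s_j\le p/\theta$ and then (S2),
$$\sum_je_j\le C\ell^d\Lambda/\theta=o(\ell^d),\qquad\sum_j\int fs_j|v_j|^2\le C\ell^d. \tag{10}$$
We have $\operatorname{div}(r_jv_j)=d\,r_j+s_jv_j\cdot\nabla\lambda-2s_j|v_j|^2$. If $\mathcal C_j$ misses $\partial K$, integrate this identity against $f$ and use (S2):
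$$\int fs_j\,v_j\cdot\nabla\lambda\le2e_j+C\beta m_j+\kappa. \tag{11}$$

Fix $\eta>0$. Let $0\le\zeta\le1$ be $1/(\eta\ell)$-Lipschitz, equal to $0$ within distance $\eta\ell$ of $\Omega^c$, and equal to $1$ beyond distance $2\eta\ell$. For large $k$, (11) holds whenever $\zeta(\mu_j)>0$. Multiply it by $\zeta(\mu_j)$ and sum over $j$. The right side is $o(\ell^d)$.

Since $|\nabla\lambda|\le2\beta$, replacing $\zeta(\mu_j)$ by $\zeta(x)$ on the left costs at most $\frac{2\beta}{\eta\ell}\sum_j\int fs_j|v_j|^2$. This is $o(\ell^d)$ by (10). By (2), the left side then becomes a square:
$$\frac12\int f\zeta\,S\,|\nabla\lambda|^2=o(\ell^d).$$
Since $S\ge p/\lambda$, we have $S|\nabla\lambda|^2\ge4p|\nabla R|^2$. Finally, $|\nabla R|\le1$ and $\Omega\cap\{\zeta<1\}$ has measure at most $C\eta\ell^d$. Letting $\eta\to0$ proves (b).

(c) Let $\tilde\xi=\xi/f$, extended by zero, and let
$$M(x)=\sup_{x'\ne x}\frac{|\tilde\xi(x')-\tilde\xi(x)|}{|x'-x|}.$$
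By Morrey's inequality, $M^{3d/2}$ is at most a constant times the maximal function of $|\nabla\tilde\xi|^{3d/2}$. The maximal theorem and Poincaré's inequality then give $\int M^{2d}\le C\int|\nabla\xi|^{2d}$. For active $j$ we have $|\tilde\xi(\mu_j)-\tilde\xi(x)|\le RM$.

Let $\chi=\min\{1,\operatorname{dist}(x,\partial K)/R\}$ and $\Sigma=\{x\in K:\chi<1\}$. On $\Sigma$ we have $|\nabla\chi|\le2/R$ and $|\tilde\xi|\le RM$. By (S1),
$$\sum_j\tilde\xi(\mu_j)\cdot\int2fr_jv_j=O(k\kappa\|\xi\|_\infty).$$
Insert the factor $\chi$ in the integrals, which changes the integrand by $O(\lambda M\mathbf 1_\Sigma)$. Then use $2r_jv_j=r_j\nabla\lambda-\nabla[\Phi(a_j)]$ and integrate by parts. There is no boundary term, because $\chi=0$ on $\partial K$. The left side becomes
$$\int_K\sum_j\tilde\xi(\mu_j)\cdot\Big[f\chi\,r_j\nabla\lambda+\Phi(a_j)\,(\chi\nabla f+f\nabla\chi)\Big].$$
Drop the term in $\nabla\chi$, replace $\chi$ by $1$, and replace $\tilde\xi(\mu_j)$ by $\tilde\xi(x)$. Since $\sum_j\Phi(a_j)=\lambda-U\le\lambda$, we arrive at
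$$\Big|\int_\Omega\xi\cdot\nabla\lambda+(\lambda-U)\,\xi\cdot\nabla\log f\Big|\le C\int_{K(y,2\ell)}\lambda M\,\big(|\nabla R|+R+\mathbf 1_\Sigma\big)+Ck\kappa\|\xi\|_\infty .$$
Parts (a) and (b) apply to $K(y,2\ell)$ as well. On that set the bracket is bounded and tends to zero in normalized measure. By (a) and Hölder's inequality, the integral on the right is $o(\ell^d\Lambda)\|\nabla\xi\|_{2d}$. So is the last term, because $\|\xi\|_\infty\le C\ell\|\nabla\xi\|_{2d}$. One more integration by parts gives (c). ∎

**Proof of Lemma 9.** Map a cube onto $K$ by a bi-Lipschitz map, and call the images of its dyadic subcubes *boxes*. A box $Q$ of generation $i$ has size $\ell_Q=2^{-i}$ and satisfies $K(y,c\ell_Q)\subset Q\subset K(y,C\ell_Q)$ for some $y$. Let $\Lambda_Q$ be the mean of $\lambda$ on $Q$. We have three properties.

1. If $\Lambda_Q\le c\ell_Q^2$, the parent of $Q$ has mean at most $C_0\Lambda_Q$, for a constant $C_0\ge1$. This is Lemma 7(a).
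2. Every box has $\Lambda_Q\ge c\ell_Q^2\Lambda_K$. This follows from Lemma 7(a) if $\Lambda_Q\le c\ell_Q^2$, and from $\Lambda_K\le C$ otherwise.
3. For each $\eta>0$ there is $\delta\in(0,1)$ such that, for large $k$, every box with $\ell_Q\le\delta$ and $\Lambda_Q\le\delta\min\{\theta,\ell_Q^2\}$ satisfies $\int_Q|\lambda-\Lambda_Q|\le\eta\Lambda_Q|Q|$. Call such boxes *good*.

To prove property 3, take a sequence of counterexamples with $\delta\to0$ and $k\to\infty$. By Lemma 7(a), the sets $\Omega=K(y,C\ell_Q)$ have mean $\Lambda\le C\Lambda_Q$, so Lemma 8 applies to them. The term containing $\nabla\log f$ in Lemma 8(c) is at most $C\ell_Q\Lambda\|\nabla\xi\|_{2d}$. So (N) gives $\|\lambda-\Lambda\|_q=o(\Lambda)$, a contradiction.

Fix $2\eta=(2C_0)^{-D-1}$ and a corresponding $\delta$, small enough for property 1 to apply to good boxes. Let $A=C/\sqrt\delta$, and set
$$t_i=(2C_0)^{-i}t_0,\qquad t_0=c'\min\{\theta,\Lambda_K\}.$$
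Choose $c'\le\min\{\delta,c_A\}$ so small that, by property 2, every box with mean below $t_0$ has size at most $\delta$.

Suppose that $\lambda(x)<c_At_n$. For $i\le n$, let $Q_i$ be the largest box that contains $x$ and has mean below $t_i$. These boxes exist by continuity of $\lambda$, and they are nested. The parent of $Q_i$ has mean at least $t_i$, so it contains a point with $\lambda\ge t_i$.

If $\Lambda_{Q_i}>\delta\ell_{Q_i}^2$, that point lies within $A\sqrt{t_i}$ of $x$, which contradicts Lemma 7(b). So $Q_i$ is good, and property 1 gives $\Lambda_{Q_i}\ge t_i/C_0=2t_{i+1}$. By property 3, the maximal boxes inside $Q_i$ with mean below $t_{i+1}$ have total measure at most $2\eta|Q_i|$.

Iterating over $i$ gives $|\{\lambda<c_At_n\}|\le(2C_0)^{-(D+1)n}|K|$. Summing over $n$ gives $\int_K\lambda^{-D}\le Ct_0^{-D}$. ∎

**Proof of Theorem 4.** Let $w$ and $L$ be as in the proof of Theorem 2. Put $w_k=\lambda/\varepsilon^2$ and $R_j=R(\mu_j)$.

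*Step 1: the order of magnitude.* On $K(\mu_j,R_j/4)$ we have $a_j\ge R_j^2/2$ and $R\le2R_j$. So the integral of $\theta^pr_j\lambda^{-D/2}$ over this set is at least $c$. Since $\theta^p=k\varepsilon^D$ and $\sum_jr_j=1$, every measurable $E\subset K$ satisfies
$$\frac1k\,\#\{j:K(\mu_j,R_j/4)\subset E\}\le C\int_Ew_k^{-D/2}. \tag{12}$$
Taking $E=K$ and using Lemma 9 gives $\min\{\theta,\Lambda_K\}\le C\varepsilon^2$. Since $\varepsilon^2/\theta\to0$, we conclude that $\Lambda_K\le C\varepsilon^2$. Theorem 2(a) gives $\Lambda_K\ge c\varepsilon^2$.

Hence $w_k^{-D/2}$ is bounded in $L^2(K)$, and Lemma 8 applies with $\Omega=K$. In particular $\max_KR\to0$.

*Step 2: the profile.* Pass to a subsequence along which $w_k\rightharpoonup w_\infty$ and $Z_k:=(\lambda-U)/\varepsilon^2\rightharpoonup Z$ in $L^q(K)$. Using $\sum_jr_j|v_j|^2=\lambda-(p+1)(\lambda-U)$, we compute
$$\operatorname{div}\sum_j\Phi(a_j)v_j=(D+2)(\lambda-U)-2\lambda+\sum_jr_j\,v_j\cdot\nabla\lambda .$$
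The vector field on the left is bounded by $\lambda R$, and the last term by $2\lambda|\nabla R|$. Both are $o(\varepsilon^2)$ in $L^1(K)$ by Lemma 8. Hence $Z=(1-\gamma)w_\infty$.

Lemma 8(c) now gives $\nabla w_\infty=-(1-\gamma)w_\infty\nabla\log f$ as distributions. So $w_\infty f^{1-\gamma}$ is constant. That is, $w_\infty=\tau w$ for a constant $\tau$, and $\tau>0$ by Step 1. It follows that
$$V/\varepsilon^2=\int f(w_k-Z_k)\longrightarrow\tau\gamma L .$$

The convergence of $w_k$ is strong. Indeed, for $\|\nabla\xi\|_{2d}\le1$,
$$\int(w_k-w_\infty)\operatorname{div}\xi=\int(Z_k-Z)\,\xi\cdot\nabla\log f+o(1).$$
The right side tends to zero uniformly, because these fields form a precompact subset of $L^{2d}$. By (N), $w_k\to\tau w$ in $L^q$. By uniform integrability, $w_k^{-D/2}\to\tau^{-D/2}b\rho$ in $L^1$.

*Step 3: the constant.* It remains to show that $\tau\le1$. Let $N_j=b^{-1}\theta^p\int_Kr_j\lambda^{-D/2}$. By Step 2, $\frac1k\sum_jN_j\to\tau^{-D/2}$.

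Fix $\eta\in(0,1)$. Call $j$ *regular* if $B_j=B(\mu_j,R_j)$ lies in $K$ and $|R-R_j|\le\eta R_j$ on $B_j$. By the definition of $b$, a regular $j$ has $N_j\ge\big(\frac{1-\eta}{1+\eta}\big)^D$.

Suppose that $j$ is not regular. If $B_j\not\subset K$, then $K(\mu_j,R_j/4)$ lies within $2\max_KR$ of $\partial K$. If $B_j\subset K$, then Morrey's inequality and $|\nabla R|\le1$ show that the mean of $|\nabla R|$ on $B_j$ is at least $c\eta^{2d}$. In that case $B_j$ lies in the set where the uncentered maximal function of $|\nabla R|\mathbf 1_K$ is at least $c\eta^{2d}$.

Both exceptional sets have measure $o(1)$, the second by Lemma 8(b). By (12) and uniform integrability, only $o(k)$ indices are not regular. Hence $\tau^{-D/2}\ge\big(\frac{1-\eta}{1+\eta}\big)^D$ for every $\eta$, and so $\tau\le1$.

Every subsequence thus has a further subsequence along which $\lim V/\varepsilon^2\le\gamma L$. Theorem 2(a) completes the proof. ∎

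### A.4 Proofs for Section 6

**Proof of Corollary 10.** Partitioning $K$ into cubes of side $n^{-1/(d+2)}$ shows that $\mathbb E\,\mathsf W_1(P_n,f)\le Cn^{-1/(d+2)}$. Markov's inequality then gives the claim about samples.

(a) Let $\mu\in K^k$. On $K$, the functions $(a_j)_+/\theta$ take values in $[0,1]$ and are $Ck^2$-Lipschitz, because $1/\theta\le k^2$. Also $\theta S/p\ge1$. Hence the functions integrated against $f$ in (3) are Hölder continuous on $K$, with exponent $\min\{1,p-1\}$ and constant $Ck^5$.

Replacing $f$ by $P_n$ therefore changes the quantities in (3) by at most $Ck^{-d-7}\le\kappa$. So the configurations in (a) are stable, and Theorem 4 applies. Moreover $|V_n-V|\le C\,\mathsf W_1(P_n,f)=o(\varepsilon^2)$ on $K^k$. Projecting the centroids onto $K$ increases neither objective, so both infima are attained on $K^k$. This gives asymptotic optimality for $V_n$.

(b) With $m_j$ now the empirical mass, the update is
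$$\mu_j\mapsto(1-2\eta m_j)\mu_j+2\eta\int r_j\,x\,dP_n,$$
which preserves $K^k$. The function $V_n$ is $C^2$ and definable in the o-minimal structure $\mathbb R_{\exp}$. So the bounded gradient-descent sequence converges to a critical point (Attouch et al., 2013, Theorem 2.9).

The bound on $\eta$ makes the update a local diffeomorphism near $K^k$. The center-stable manifold argument of Lee et al. (2019) then shows that only a null set of initializations converges to a point where $\nabla^2V_n$ has a negative eigenvalue. ∎
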